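# Making the Cut: Optimal Cutting Planes and Boosting via Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting has cheap rounds, but its guarantees deteriorate polynomially as the learners become weaker. Cutting-plane methods reduce this dependence to a logarithm, but they come with a trade-off. In dimension $n$, the ellipsoid method spends $O(n^2)$ operations per oracle call and makes a factor of $n$ too many calls. The known methods that avoid this factor either spend more per call or rely on randomized data structures and fast matrix multiplication.

We remove the trade-off with `VPCut`, a method built from a trust-region step and variable projection. It queries an ordinary least-squares solution and changes its linear system only by rank-one updates. For a convex set in the unit cube given by a separation oracle, `VPCut` finds a point of the set or proves that its volume is below $\varepsilon^n$ within $180\,n\ln(1/\varepsilon)+1080\,n$ calls. This is optimal up to a constant. The method is deterministic, uses only elementary linear algebra, and needs $O(n^2)$ amortized operations per call. It also produces weights on the oracle's answers. As a result, we obtain boosting algorithms that converge geometrically for any convex loss under a budget on the ensemble weights, and that maximize margins to high accuracy in the optimal number of rounds.

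## 1 Introduction

Training an ensemble, pricing the columns of a large linear program, and computing an equilibrium have a common structure. An expensive subroutine supplies one direction at a time, and an outer algorithm decides what to ask next. A good outer algorithm asks few questions and spends little time between them.

The `VPBoost` algorithm of Chowdhary, Newman, and Verma (2026) is designed to keep each round inexpensive. It eliminates the linear weights of each weak learner in closed form, a technique known as *variable projection* (VarPro), and it scales the learner by a *trust region*. Its progress depends on a constant $\kappa$ that measures how well the learners align with the gradient. Its fast convergence rate requires learners that approach Newton steps, which its authors point out is unrealistic. This raises a basic question: how fast can one converge with very weak learners if each round may perform only a closed-form update?

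A weak learner acts as a separation oracle, so the question leads to a classical problem in convex optimization. The center-of-gravity method makes the optimal number of oracle calls, while the ellipsoid method needs one rank-one update per call. We show that a trust region and VarPro, applied to all retained answers together, give both properties up to constants. Our main contributions are as follows.

- **A Least-Squares Cutting-Plane Method (Section 3):** `VPCut` queries the point whose slacks are closest to one in the least-squares sense. Each cut is scaled once, on arrival, and is deleted when its weight reaches zero.

- **Optimal Convergence at Ellipsoid Cost (Section 4):** Every $900n$ calls and $O(n^3)$ operations shrink the volume of an enclosing simplex by a factor of $e^{5n}$. To our knowledge, this is the first deterministic method with optimal oracle complexity and $O(n^2)$ operations per call. It is also the first to reach these bounds without fast matrix multiplication.

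- **Boosting with Very Weak Learners (Section 5):** If the learners lie in an $n$-dimensional space, the excess loss decays like $e^{-\Omega(T/n)}$ after $T$ rounds. The alignment $\kappa$ enters the number of rounds only through $\log(1/\kappa)$. The same method gives deterministic bounds for convex and submodular minimization that previously required randomization.

Section 1.1 reviews earlier work, and Section 2 sets up the oracle model and the weight problem. Sections 3 and 4 present and analyze the algorithm. Section 5 develops its consequences, and Section 6 concludes.

### 1.1 Literature Review

**Theoretical Guarantees for Boosting.** Geometric rates for gradient boosting usually depend on an angle or edge parameter (Lu and Mazumder, 2020). The recent global rates for regularized Newton boosting depend on similar quantities (Zozoulenko et al., 2026). Without a weak learning condition, AdaBoost competes with combinations of norm $B$ in a number of rounds polynomial in $B$ and $1/\varepsilon$ (Mukherjee et al., 2013). Fully corrective greedy methods enjoy faster entropy-based rates (Li and Siegel, 2024; Li and Zhang, 2026), but they do not keep the ensemble within a weight budget. The view of boosting as cut generation underlies LPBoost (Demiriz et al., 2002) and TotalBoost (Warmuth et al., 2006). The latter maximizes the margin on $N$ examples in $O(\varepsilon^{-2}\log N)$ rounds.

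**Cutting-Plane Methods.** Table 1 summarizes the main developments. In the volumetric method of Vaidya (1996), each move of the query point rescales every constraint, so the relevant matrix changes in full rank. Lee, Sidford, and Wong (2015) track these changes with randomized estimates. Jiang, Lee, Song, and Wong (2020) obtain the best previous bound with a layered randomized data structure and fast rectangular matrix multiplication. Simpler methods exist, but their bounds are polynomial in the inverse accuracy (Dadush et al., 2022). Recent advances in nondual geometries (Bullins et al., 2026; Martínez-Rubio and Guzmán, 2026) address the complementary regime of high dimension and low accuracy.

In comparison, `VPCut` never rescales a stored cut during an epoch. Its analysis shows that insertions and deletions are enough.

| Method | Oracle calls | Operations per call | Deterministic |
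|---|---|---|---|
| Center of gravity (Levin, 1965; Newman, 1965) | $n\log(2/\varepsilon)$ | exponential | yes |
| Ellipsoid (see Nemirovski and Yudin, 1983) | $n^2L$ | $n^2$ | yes |
| Simplices (Yamnitsky and Levin, 1982) | $n^3L$ | $n^2$ | yes |
| Analytic center (Atkinson and Vaidya, 1995) | $nL^2$ | $n^\omega L^{O(1)}$ | yes |
| Volumetric center (Vaidya, 1996) | $nL$ | $n^\omega$ | yes |
| Lee et al. (2015) | $nL$ | $n^2L^{O(1)}$ | no |
| Jiang et al. (2020) | $nL$ | $n^2$, using fast matrix multiplication | no |
| `VPCut` (this work) | $n\log(2/\varepsilon)$ | $n^2$ | yes |

*Table 1: Cutting-plane methods in the unit cube, up to constants. Here $L=\log(2n/\varepsilon)$, and $\omega$ is the matrix multiplication exponent.*

**Borrowed Ingredients.** The loop that keeps our weights nonnegative is the active-set loop of Lawson and Hanson (1974) and Wolfe (1976). Measuring determinant growth along the surviving constraints follows an idea of Atkinson and Vaidya (1995). Enclosing simplices appear in Yamnitsky and Levin (1982), and greedy row removal appears in de Hoog and Mattheij (2007). The output weights are accuracy certificates in the sense of Nemirovski, Onn, and Rothblum (2010). We convert them into ensembles in the manner of Cox, Juditsky, and Nemirovski (2014). The new ingredients are the least-squares potential with its trust-region scaling, and the ladder of facets that starts each epoch.

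## 2 Background

### 2.1 Cutting Planes in Brief

A *cut at* $\mathbf z_t\in\mathbb R^n$ is an affine function $\mathbf z\mapsto\langle\mathbf g,\mathbf z-\mathbf z_t\rangle$ with $\mathbf g\ne\mathbf 0$. A *separation oracle* for a convex set $\mathcal K$ either confirms that $\mathbf z_t\in\mathcal K$ or returns a cut at $\mathbf z_t$ that is nonnegative on $\mathcal K$. A cutting-plane method chooses its queries so that the region where all cuts are nonnegative shrinks quickly.

We enclose this region in a simplex $\Delta$, described by its barycentric coordinates $\lambda_0,\dots,\lambda_n$. These are affine functions with $\sum_i\lambda_i\equiv1$, and $\Delta$ is the set where all of them are nonnegative. A change of variables gives

$$\operatorname{vol}\Delta=\frac1{n!\,Q},\qquad Q=|\det(\nabla\lambda_1,\dots,\nabla\lambda_n)|.\tag{2.1}$$

The cube $[0,1]^n$ lies in the simplex $\{\mathbf z\ge\mathbf 0,\ \sum_iz_i\le n\}$, whose volume is $n^n/n!<e^n$.

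### 2.2 Weak Learners as Cuts

Consider examples $(\mathbf x_i,y_i)$ for $i=1,\dots,N$, with $y_i\in\{\pm1\}$. Given a distribution $\mathbf p$ on the examples, a weak learner returns a function $h$ with values in $[-1,1]$. Its *edge* is $\sum_ip_iy_ih(\mathbf x_i)$. The distributions on which $h$ has no larger edge than on $\mathbf p$ form a halfspace through $\mathbf p$. Thus each weak learner supplies a cut in the search for a hard distribution. A booster must also combine the learners, so we will need weights on the cuts as well as a small enclosing simplex.

### 2.3 Optimizing Cut Weights with Variable Projection

A *working set* $\mathcal W$ is a finite family of affine functions $\ell_s(\mathbf z)=\langle\mathbf a_s,\mathbf z\rangle+b_s$ such that

$$\mathbf H_{\mathcal W}=\sum_{s\in\mathcal W}\mathbf a_s\mathbf a_s^\top\succ0.$$

A weight vector $\mathbf w\in\mathbb R^{\mathcal W}$ is *balanced* if $\sum_sw_s\mathbf a_s=\mathbf 0$. In that case $\sum_sw_s\ell_s$ is a constant function, and we denote its value by $c(\mathbf w)$. Our objective on balanced weights is

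$$\Phi(\mathbf w)=\sum_{s\in\mathcal W}(w_s-1)^2+2c(\mathbf w).\tag{2.2}$$

A small value of $\Phi$ means that most weights are near one and that the weighted sum of slacks is small.

For a fixed working set, $\Phi$ is quadratic in the weights. We can therefore eliminate them in closed form, as in VarPro (Golub and Pereyra, 1973). Define

$$\mathbf z_\star=\operatorname*{arg\,min}_{\mathbf z}\sum_{s\in\mathcal W}(1-\ell_s(\mathbf z))^2=\mathbf H_{\mathcal W}^{-1}\sum_{s\in\mathcal W}(1-b_s)\mathbf a_s,\qquad w_{\star,s}=1-\ell_s(\mathbf z_\star).\tag{2.3}$$

**Lemma 1 (Optimal Linear Weights).** *The vector $\mathbf w_\star$ is balanced. Every balanced $\mathbf w$ satisfies*

$$\Phi(\mathbf w)=\|\mathbf w-\mathbf w_\star\|^2+\sum_{s\in\mathcal W}(1-w_{\star,s}^2).$$

**Proof.** The normal equations for $\mathbf z_\star$ state that $\mathbf w_\star$ is balanced. Evaluating the constant function $\sum_sw_s\ell_s$ at $\mathbf z_\star$ gives $c(\mathbf w)=\sum_sw_s(1-w_{\star,s})$. Hence $\Phi(\mathbf w)=\sum_s(w_s^2-2w_sw_{\star,s}+1)$, and completing the square finishes the proof. ∎

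### 2.4 Notation and Cost Model

Bold letters denote vectors and matrices. We write $\mathbf H_{\mathcal U}=\sum_{s\in\mathcal U}\mathbf a_s\mathbf a_s^\top$ for any family $\mathcal U$. The symbols $\mathbf z_\star$ and $\mathbf w_\star$ always refer to the current working set. We count exact arithmetic operations, comparisons, and square roots on real numbers. Costs per call are amortized over an epoch and exclude the oracle's own work.

## 3 Variable Projection Cutting Planes (`VPCut`)

`VPCut` has two levels. A *round* absorbs one cut, and an *epoch* replaces one simplex by a smaller one.

### 3.1 Absorbing a Cut: A Trust-Region Step

A round begins with $\mathbf w=\mathbf w_\star>\mathbf 0$ and queries $\mathbf z_\star$. Suppose the oracle returns $\mathbf g$. We insert the scaled cut $\alpha\langle\mathbf g,\cdot-\mathbf z_\star\rangle$ with weight one. To preserve balance, we move the old weights by $\alpha\mathbf d$, where $d_s=-\langle\mathbf a_s,\mathbf H_{\mathcal W}^{-1}\mathbf g\rangle$. This direction satisfies

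$$\sum_sd_s\mathbf a_s=-\mathbf g,\qquad\|\mathbf d\|^2=\mathbf g^\top\mathbf H_{\mathcal W}^{-1}\mathbf g.\tag{3.1}$$

The scale is the largest one allowed by a trust region in weight space:

$$\alpha=\max\{\alpha'\ :\ \alpha'\|\mathbf d\|\le\tfrac13,\ \ \mathbf w+\alpha'\mathbf d\ge\mathbf 0\}.\tag{3.2}$$

It is positive and finite because $\mathbf w>\mathbf 0$ and $\mathbf d\ne\mathbf 0$. We call the cut *full* if $\alpha\|\mathbf d\|=1/3$ and *truncated* otherwise. After the insertion, we move toward the new optimal weights and delete any function whose weight reaches zero.

### 3.2 From One Simplex to the Next

Set $E=103n$. An epoch starts with a *ladder* of scaled copies of each facet of the current simplex. Its *rungs* are

$$\ell_{ij}=\frac{n+1}{j^2}\,\lambda_i,\qquad0\le i\le n,\quad2\le j\le4E+2.\tag{3.3}$$

If a rung is deleted, a flatter copy of the same facet remains. The ladder has $O(n^2)$ rungs but only $n+1$ directions, so it is cheap to store and evaluate.

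At the end of the epoch, a member of $\mathcal W$ is *heavy* if its weight is at least $1/2$ and *light* otherwise. We build the next simplex from $n$ heavy members.

> **Algorithm 1: One Epoch of `VPCut`**
>
> **Input:** a simplex $\Delta$. **Output:** a simplex $\Delta'$, or EMPTY.
>
> 1. Let $\mathcal W$ be the ladder (3.3), and set $\mathbf w=\mathbf w_\star$.
> 2. For $t=1,\dots,900n$:
>    - **Query** $\mathbf z_t=\mathbf z_\star$ and receive $\mathbf g\ne\mathbf 0$.
>    - **Insert.** Compute $\mathbf d$ and $\alpha$ as in Section 3.1. Set $\mathbf w\leftarrow\mathbf w+\alpha\mathbf d$, and add $\alpha\langle\mathbf g,\cdot-\mathbf z_t\rangle$ to $\mathcal W$ with weight $1$.
>    - **Project.** Repeatedly apply the first applicable rule:
>      - (a) If $c(\mathbf w)<0$, return EMPTY.
>      - (b) If some $w_s=0$, delete one such $s$ from $\mathcal W$.
>      - (c) If $\mathbf w\ne\mathbf w_\star$, move $\mathbf w$ to the last nonnegative point of the segment from $\mathbf w$ to $\mathbf w_\star$.
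>      - (d) Otherwise, end the round.
> 3. Let $\mathcal U$ consist of all heavy cuts and, for each $i=1,\dots,n$, the heavy rung $\ell_{ij}$ with the least $j$.
> 4. Set $\mathcal I=\mathcal U$. While $|\mathcal I|>n$, remove a member with the least leverage $\mathbf a_s^\top\mathbf H_{\mathcal I}^{-1}\mathbf a_s$.
> 5. Return $\Delta'=\{\mathbf z:\ \ell_s(\mathbf z)\ge0\text{ for }s\in\mathcal I,\ \ \sum_{s\in\mathcal I}\ell_s(\mathbf z)\le E\}$.

## 4 `VPCut` Convergence Analysis

Our goal is to show that each epoch shrinks the simplex by a factor exponential in $n$, whatever the oracle answers. Section 4.1 shows that few functions are deleted. Section 4.2 shows that the survivors have a large determinant. Section 4.3 analyzes the pruning step and the cost, and Section 4.4 combines these facts.

### 4.1 `VPCut` Deletes Few Cuts

An insertion raises $\Phi$ by at most $1/9$, whereas a deletion lowers it by one. This imbalance drives the analysis. Let $n_{\rm del}$ denote the number of deletions made so far by rule (b) in the current epoch.

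**Lemma 2 (Deletion Budget).** *Throughout Steps 1 and 2, the weights are nonnegative and balanced, $\mathbf H_{\mathcal W}\succ0$, and*

$$\Phi(\mathbf w)+n_{\rm del}\le E,\qquad n_{\rm del}\le E.\tag{4.1}$$

*Every round begins with $\mathbf w=\mathbf w_\star>\mathbf 0$, and rule (c) is applied at most $900n+E$ times.*

**Proof.** We follow $\Phi+n_{\rm del}$ through each type of operation.

*Initialization.* The gradients of the $\lambda_i$ span $\mathbb R^n$, so $\mathbf H_{\mathcal W}\succ0$. The least-squares objective has the form $\sum_{i=0}^n\varphi(\lambda_i(\mathbf z))$ for a single convex function $\varphi$. Since $\sum_i\lambda_i\equiv1$, Jensen's inequality shows that $\mathbf z_\star$ is the centroid of $\Delta$. Hence $w_{ij}=1-j^{-2}>0$. By Lemma 1,

$$\Phi=\sum_{i,j}(1-w_{ij}^2)\le2(n+1)\sum_{j\ge2}j^{-2}\le1.3(n+1)\le3n.$$

*Insertion.* Balance follows from (3.1) and nonnegativity from (3.2). We evaluate $c$ at $\mathbf z_t$. The new cut vanishes there and has weight one, so it contributes nothing to (2.2). The change in $\Phi$ is therefore

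$$\alpha^2\|\mathbf d\|^2+2\alpha\sum_sd_s\bigl(w_s-1+\ell_s(\mathbf z_t)\bigr)=\alpha^2\|\mathbf d\|^2\le\tfrac19.$$

Here the sum runs over the old working set, where $w_s=1-\ell_s(\mathbf z_t)$.

*Rule (c).* Both endpoints of the segment are balanced. By Lemma 1, moving toward $\mathbf w_\star$ does not increase $\Phi$.

*Rule (b).* Removing a function of weight zero preserves balance and the value $c(\mathbf w)$. It removes the term $(0-1)^2=1$ from $\Phi$, so $\Phi+n_{\rm del}$ is unchanged.

It follows that $\Phi+n_{\rm del}\le3n+900n/9=E$ at all times. A deletion occurs only when $c(\mathbf w)\ge0$. Immediately after it we thus have $\Phi\ge0$, and so $n_{\rm del}\le E$. Each facet starts with $4E+1$ rungs and therefore keeps at least one. This gives $\mathbf H_{\mathcal W}\succ0$, so the next operation is well defined.

Finally, rule (c) either reaches $\mathbf w_\star$ or creates a zero weight. Two applications of it in the same round are thus separated by a deletion, which gives the stated count. A round that ends by rule (d) ends with $\mathbf w=\mathbf w_\star>\mathbf 0$. ∎

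### 4.2 Surviving Cuts Increase the Determinant

A single deletion can reduce $\det\mathbf H_{\mathcal W}$ sharply, so we do not track this determinant over time. We look only at the functions that are heavy at the end of the epoch.

**Lemma 3 (Determinant Growth).** *If the epoch reaches Step 3, then $0\le2c(\mathbf w)\le E$ and every facet has a heavy rung. Moreover, with $Q$ as in (2.1),*

$$\det\mathbf H_{\mathcal U}\ge Q^2\left(\frac n{414^2}\right)^{2n}\left(\frac{10}9\right)^{488n}.$$

**Proof.** Rule (a) did not apply, so $c(\mathbf w)\ge0$. Let $n_{\rm light}$ be the number of light members of $\mathcal W$. Each contributes more than $1/4$ to the first term of $\Phi$. Hence (4.1) gives

$$n_{\rm del}+\tfrac14n_{\rm light}+2c(\mathbf w)\le E,\qquad\text{and so}\qquad2n_{\rm del}+n_{\rm light}\le4E=412n.\tag{4.2}$$

*The rungs.* At most $4E$ rungs are deleted or light, so every facet has a heavy rung. Let $j_i$ be the least index of a heavy rung of facet $i$. Then $\sum_{i=1}^n(j_i-2)\le412n$, and the arithmetic-geometric mean inequality gives $\prod_{i=1}^nj_i\le414^n$. The matrix $\mathbf M_0=\sum\mathbf a_s\mathbf a_s^\top$, summed over the $n$ rungs in $\mathcal U$, therefore satisfies

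$$\det\mathbf M_0=Q^2\prod_{i=1}^n\left(\frac{n+1}{j_i^2}\right)^2\ge Q^2\left(\frac n{414^2}\right)^{2n}.$$

*The cuts.* A truncated insertion creates a zero weight and so causes a deletion in the same round. Thus at most $n_{\rm del}$ cuts are truncated. At most $n_{\rm del}+n_{\rm light}$ cuts are deleted or light. By (4.2), at least $900n-412n=488n$ cuts are both full and heavy.

Now add the heavy cuts to $\mathbf M_0$ in their order of arrival. Consider a full heavy cut with gradient $\mathbf a=\alpha\mathbf g$. Let $\mathbf M$ be the partial sum before it is added, and let $\mathbf H$ be the value of $\mathbf H_{\mathcal W}$ just before the algorithm inserted it. Every term of $\mathbf M$ comes from a function that arrived earlier and was never deleted. Therefore $0\prec\mathbf M\preceq\mathbf H$, and (3.1) gives

$$\frac{\det(\mathbf M+\mathbf a\mathbf a^\top)}{\det\mathbf M}=1+\mathbf a^\top\mathbf M^{-1}\mathbf a\ge1+\mathbf a^\top\mathbf H^{-1}\mathbf a=1+\alpha^2\|\mathbf d\|^2=\frac{10}9.$$

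The other heavy cuts do not decrease the determinant. Multiplying these bounds proves the lemma. ∎

### 4.3 Pruning and Algorithmic Bounds

Step 4 discards most of the surviving cuts. The next lemma shows that this costs only a constant factor per dimension.

**Lemma 4 (Pruning).** *Step 4 is well defined and ends with $\det\mathbf H_{\mathcal I}\ge(901e)^{-n}\det\mathbf H_{\mathcal U}$.*

**Proof.** Suppose $|\mathcal I|=m>n$ and $\mathbf H_{\mathcal I}\succ0$. The leverages sum to $\operatorname{tr}(\mathbf H_{\mathcal I}^{-1}\mathbf H_{\mathcal I})=n$, so the least is at most $n/m$. Removing that member multiplies the determinant by at least $(m-n)/m>0$. The product of these factors over $n<m\le|\mathcal U|$ is $\binom{|\mathcal U|}n^{-1}$. Since $|\mathcal U|\le901n$, this is at least $(901e)^{-n}$. ∎

**Lemma 5 (Cost of an Epoch).** *An epoch can be run with $O(n^3)$ operations and $O(n^2)$ stored numbers.*

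**Proof.** Store the $n+1$ barycentric coordinates, the $O(n)$ cuts, and the $O(n^2)$ weights. For any vector $\mathbf v$, all products $\langle\mathbf a_s,\mathbf v\rangle$ can be computed in $O(n^2)$ operations, because the rungs of a facet are multiples of one function.

Compute $\mathbf H_{\mathcal W}^{-1}$ and $\sum_s(1-b_s)\mathbf a_s$ once, in $O(n^3)$ operations. After an insertion or deletion, update both in $O(n^2)$ operations, using the Sherman–Morrison formula for the inverse. Each of $\mathbf z_\star$, $\mathbf w_\star$, $\mathbf d$, $\alpha$, and $c(\mathbf w)$ then costs $O(n^2)$, as does rule (c). By Lemma 2, there are $O(n)$ such computations.

For Step 4, compute $\mathbf H_{\mathcal U}^{-1}$ and all leverages $\sigma_s$ in $O(n^3)$ operations. Removing member $r$ changes $\sigma_s$ to

$$\sigma_s+\frac{(\mathbf a_s^\top\mathbf H_{\mathcal I}^{-1}\mathbf a_r)^2}{1-\sigma_r}.$$

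Thus each of the $O(n)$ removals, including the update of the inverse, costs $O(n^2)$. ∎

### 4.4 Global Convergence of `VPCut`

We now state the main results. Theorem 6 describes one epoch, Theorem 7 solves the feasibility problem, and Theorem 8 recovers weights on the oracle's answers.

**Theorem 6 (`VPCut` Contracts Volume).** *For arbitrary oracle answers, an epoch makes at most $900n$ calls, uses $O(n^3)$ operations, and has one of two outcomes.*

1. *It returns EMPTY. The constant $-1$ is then an explicit nonnegative combination of the cuts and the barycentric coordinates of $\Delta$.*
2. *It returns a simplex $\Delta'$ with*
$$\operatorname{vol}\Delta'\le e^{-5n}\operatorname{vol}\Delta.$$
*Each barycentric coordinate of $\Delta'$ is then an explicit nonnegative combination of the cuts and the barycentric coordinates of $\Delta$.*

*In particular, the part of $\Delta$ where all cuts are nonnegative is empty in the first case and lies in $\Delta'$ in the second.*

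**Proof.** The cost is given by Lemma 5. In the first case, $\sum_sw_s\ell_s\equiv c(\mathbf w)<0$ with $\mathbf w\ge\mathbf 0$, and we divide by $|c(\mathbf w)|$.

In the second case, Lemma 4 shows that the gradients indexed by $\mathcal I$ are linearly independent. So $\Delta'$ is a simplex. Its barycentric coordinates are $\ell_s/E$ for $s\in\mathcal I$, together with $1-\sum_{s\in\mathcal I}\ell_s/E$. The first $n$ have the required form. For the last, write

$$E-\sum_{s\in\mathcal I}\ell_s=\bigl(E-2c(\mathbf w)\bigr)\sum_{i=0}^n\lambda_i+\sum_{s\in\mathcal I}(2w_s-1)\ell_s+\sum_{s\in\mathcal W\setminus\mathcal I}2w_s\ell_s.\tag{4.3}$$

All coefficients are nonnegative, by Lemma 3 and because the members of $\mathcal I$ are heavy.

By (2.1), $\operatorname{vol}\Delta'=E^n/(n!\sqrt{\det\mathbf H_{\mathcal I}})$. Lemmas 3 and 4 now give

$$\left(\frac{\operatorname{vol}\Delta'}{\operatorname{vol}\Delta}\right)^{1/n}\le103\cdot414^2\cdot\sqrt{901e}\cdot\left(\frac9{10}\right)^{244}.$$

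The logarithm of the right-hand side is less than $4.64+12.06+3.91-25.70<-5$. ∎

**Theorem 7 (Optimal Oracle Complexity at Ellipsoid Cost).** *Let $\mathcal K\subseteq[0,1]^n$ be a convex set given by a separation oracle, and let $0<\varepsilon<1$. `VPCut` deterministically finds a point of $\mathcal K$ or proves that $\operatorname{vol}\mathcal K<\varepsilon^n$. It uses at most*

$$180\,n\ln(1/\varepsilon)+1080\,n$$

*oracle calls, $O(n^3\log(2/\varepsilon))$ operations, and $O(n^2)$ stored numbers. Every deterministic algorithm for this task needs at least $n\log_2(1/\varepsilon)-1$ calls in the worst case.*

**Proof.** See Appendix A.1.

**Theorem 8 (`VPCut` Produces Weights).** *Let $\mathcal Z\subset\mathbb R^n$ be a convex body with a separation oracle. Let $\Delta_0\supseteq\mathcal Z$ be a given simplex with $\operatorname{vol}\Delta_0\le\vartheta^n\operatorname{vol}\mathcal Z$. Suppose each query $\mathbf z_t\in\mathcal Z$ is answered by an arbitrary vector $\mathbf g_t$ such that $|\langle\mathbf g_t,\mathbf z-\mathbf z_t\rangle|\le V$ for all $\mathbf z\in\mathcal Z$.*

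*For $0<\varepsilon\le V$, after at most $\lceil\frac15\ln(6\vartheta V/\varepsilon)\rceil$ epochs, `VPCut` yields weights $\xi_t\ge0$ on its queries in $\mathcal Z$ such that $\sum_t\xi_t=1$ and*

$$\max_{\mathbf z\in\mathcal Z}\ \sum_t\xi_t\langle\mathbf g_t,\mathbf z-\mathbf z_t\rangle\le\varepsilon.\tag{4.4}$$

*The cost remains $O(n^3)$ operations per epoch.*

**Proof.** See Appendix A.2.

The answers in Theorem 8 need not be gradients of any function. This allows us to apply it to weak learners that are trained only approximately.

## 5 Consequences for Boosting and Convex Optimization

### 5.1 Gradient Boosting with Very Weak Learners

Let $\mathcal F$ be the $N$-dimensional space of real functions on the training inputs, with the empirical inner product. Let $\mathcal L:\mathcal F\to\mathbb R$ be a loss functional, and let $f^*\in\mathcal F$ be a comparator.

**Assumption 1 (Boosting Assumptions).** For known constants $R,G>0$ and some $\delta\ge0$, we assume the following.

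- **(B1) Loss:** $\mathcal L$ is convex, and its subgradients have norm at most $G$ on the ball $\|f\|\le R$.
- **(B2) Weak Learner:** Given $u\in\mathcal F$, the weak learner returns $h$ with $\|h\|\le R$ and $\langle u,h\rangle\ge\langle u,f^*\rangle$.
- **(B3) Subspace:** We are given an $n$-dimensional subspace $\mathcal S\subseteq\mathcal F$. The comparator and all returned learners lie within distance $\delta$ of $\mathcal S$.

Condition (B1) covers every convex loss with a bounded Hessian, as well as the hinge and quantile losses. Condition (B3) always holds with $\mathcal S=\mathcal F$ and $\delta=0$.

To interpret (B2), let $\mathcal H$ be a symmetric class in the unit ball. Suppose training attains a fraction $\kappa$ of the best correlation with $u$ over $\mathcal H$. After scaling the learners by $R=B/\kappa$, condition (B2) holds for every $f^*\in B\operatorname{conv}\mathcal H$. Similarly, the alignment condition $\langle u,h\rangle\ge\kappa\|u\|$ for unit-norm learners gives (B2) for every $\|f^*\|\le B$. In contrast to `VPBoost`, we call the weak learner on directions $u$ that need not be loss gradients.

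**Theorem 9 (Geometric Convergence of Boosting).** *Under Assumption 1 and for $0<\varepsilon\le GR$, a deterministic booster uses*

$$O\bigl(n\log(2nGR/\varepsilon)\bigr)$$

*rounds and returns a convex combination $\hat f$ of weak learners with*

$$\mathcal L[\hat f]\le\mathcal L[f^*]+\varepsilon+2G\delta.$$

*A round uses at most one weak learner, at most one subgradient, and $O(Nn)$ amortized operations.*

**Proof.** See Appendix B.1.

Earlier optimal cutting-plane methods could supply a comparable number of rounds. The gain from `VPCut` is that a round is deterministic and costs no more, in order, than multiplying an $N\times n$ feature matrix by a vector. Because $\hat f$ is a convex combination, the unscaled learners carry total weight $R$.

**Remark (Smooth Learners).** Consider $\tanh$ networks of a fixed architecture, with bounded weights and inputs in $[-1,1]^p$. They extend holomorphically, with a common bound, to a fixed complex neighborhood of the cube. By Bernstein's approximation theorem, polynomials of degree $O(\log(1/\delta))$ approximate them to accuracy $\delta$. Thus (B3) holds with $n=O(\log^p(1/\delta))$ for comparators in $B\operatorname{conv}\mathcal H$. For fixed $G$ and $R$, Theorem 9 then needs $O(\log^{p+1}(1/\varepsilon))$ rounds, whatever the sample size.

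**Remark (Stagewise Updates Are Exponentially Slower).** Take orthonormal $y,v\in\mathcal F$, the loss $\frac12\|f-y\|^2$, and the learners $h_\pm=\kappa y\pm\sqrt{1-\kappa^2}\,v$ with $0<\kappa\le1/2$. Start from $f=0$. With one such feature per learner, a `VPBoost` step replaces the residual $r$ by $r-\eta\langle r,h_\pm\rangle h_\pm$ for some $\eta\in[0,1]$.

The new residual is a convex combination of $r$ and a vector of norm at most one that is orthogonal to $h_\pm$. Hence the inequality $\sqrt{1-\kappa^2}\,|\langle r,v\rangle|\le\kappa$ is preserved, and $|\langle r,h_\pm\rangle|\le2\kappa$ throughout. Each step lowers $\|r\|^2$ by at most $4\kappa^2$, so halving the loss takes at least $1/(8\kappa^2)$ rounds. Since $y=(h_++h_-)/(2\kappa)$, Theorem 9 applies with $n=2$ and $R=1/\kappa$, and it needs $O(\log(1/\kappa))$ rounds.

### 5.2 Margin Maximization

We return to the setting of Section 2.2. The *margin* of a combination with $\sum_t|\xi_t|\le1$ is $\min_iy_i\sum_t\xi_th_t(\mathbf x_i)$.

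**Theorem 10 (Optimal High-Accuracy Margins).** *Let $N\ge2$ and $0<\varepsilon\le1$.*

1. *Suppose every weak learner has edge at least $\gamma$. Without knowing $\gamma$, `VPCut` finds a convex combination with margin at least $\gamma-\varepsilon$. It uses $O(N\log(2/\varepsilon))$ rounds and $O(N^2)$ amortized operations per round.*
2. *Suppose $N$ is even and $\varepsilon\le1/(8N)$. There is an adaptive weak learner with edge at least $\gamma=\frac12+2\varepsilon$ against which every booster needs more than $\frac N2\log_2\frac1{8N\varepsilon}$ rounds to reach margin $\gamma-\varepsilon$.*

**Proof.** See Appendix B.2.

The two bounds agree up to a constant once $\varepsilon\le(8N)^{-2}$.

### 5.3 Convex and Submodular Minimization

**Corollary 11 (Deterministic Minimization).**

1. *Let $F$ be a continuous convex function on $[0,1]^n$ with a value and subgradient oracle, and let $0<\varepsilon<1$. One can deterministically find $\mathbf z$ with $F(\mathbf z)-\min F\le\varepsilon(\max F-\min F)$ using $O(n\log(2/\varepsilon))$ calls and $O(n^3\log(2/\varepsilon))$ operations.*
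2. *An integer-valued submodular function on $n$ elements, bounded in absolute value by $M\ge1$, can be minimized deterministically using $O(n^2\log(2M))$ evaluations and $O(n^3\log(2M))$ operations.*

**Proof.** See Appendix B.3.

The number of calls in the first part matches the lower bound of Nemirovski and Yudin (1983).

## 6 Conclusion

We introduced `VPCut`, a cutting-plane method that scales each cut by a trust region and computes its weights by variable projection. The trust region keeps deletions rare, and the surviving cuts force a determinant to grow geometrically. Together, these facts give the oracle complexity of the center-of-gravity method at the per-call cost of the ellipsoid method, up to constants. For boosting, they give geometric convergence under a weight budget, with only logarithmic dependence on the weakness of the learners.

Several questions remain. Our analysis assumes exact arithmetic, and we have not bounded the precision that an implementation needs. The constants were chosen to keep the proofs short, and we have not evaluated the method numerically. It would also be useful to retain the cost per round in Theorem 9 when the subspace $\mathcal S$ must be discovered during training.

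## Appendix A. Proofs of the Convergence Theorems

### A.1 Proof of Theorem 7

Start from the simplex of volume less than $e^n$ that contains the cube. Run $k=\lceil(1+\ln(1/\varepsilon))/5\rceil$ epochs, and stop if a query lies in $\mathcal K$. Every cut is nonnegative on $\mathcal K$. By Theorem 6, an EMPTY outcome proves that $\mathcal K=\emptyset$. Otherwise $\mathcal K$ lies in a simplex of volume less than $e^{(1-5k)n}\le\varepsilon^n$. The number of calls is at most $900nk\le180n\ln(1/\varepsilon)+1080n$. Lemma 5 gives the other bounds.

For the lower bound, an adversary maintains an open box, initially $(0,1)^n$. It answers each query with a coordinate cut through the query, oriented to keep at least half of the box. After $T$ calls, it halves the box once more to exclude any point that the algorithm outputs. The remaining box is consistent with all answers and has volume at least $2^{-T-1}$. If $2^{-T-1}\ge\varepsilon^n$, the algorithm fails on this box. ∎

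### A.2 Proof of Theorem 8

Run $k=\lceil\frac15\ln(6\vartheta V/\varepsilon)\rceil$ epochs from $\Delta_0$. At a query outside $\mathcal Z$, use the separation oracle, whose cut is nonnegative on $\mathcal Z$. At a query $\mathbf z_t\in\mathcal Z$, use the cut $q_t(\mathbf z)=\langle\mathbf g_t,\mathbf z-\mathbf z_t\rangle$. If $\mathbf g_t=\mathbf 0$, put all weight on this query and stop. Below, $t$ ranges over the queries in $\mathcal Z$.

**Case 1: an epoch returns EMPTY.** Applying Theorem 6 to all epochs so far gives $-1\equiv\sum_t\zeta_tq_t+\eta$, where $\zeta_t\ge0$ and $\eta$ is affine and nonnegative on $\mathcal Z$. Hence $\sum_t\zeta_tq_t\le-1$ on $\mathcal Z$. In particular, the $\zeta_t$ are not all zero, and normalizing them gives (4.4).

**Case 2: all epochs return simplices.** Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of the last simplex $\Delta_k$. By Theorem 6 and induction,

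$$\lambda_i=\sum_t\zeta_{it}q_t+\eta_i,$$

where $\zeta_{it}\ge0$ and each $\eta_i$ is affine and nonnegative on $\mathcal Z$. Put $\zeta_t=\sum_i\zeta_{it}$ and $\Xi=\sum_t\zeta_t$. Since $\sum_i\lambda_i\equiv1$ and $|q_t|\le V$ on $\mathcal Z$, the following hold on $\mathcal Z$:

$$\sum_t\zeta_tq_t\le1,\qquad\sum_i\eta_i\le1+V\Xi,\qquad\sum_i|\lambda_i|\le1+2V\Xi.\tag{A.1}$$

The set $\{\sum_{i=1}^n|\lambda_i|\le r\}$ has volume $(2r)^n\operatorname{vol}\Delta_k$. The last inequality in (A.1) therefore gives

$$\operatorname{vol}\mathcal Z\le\bigl(2(1+2V\Xi)\bigr)^ne^{-5kn}\vartheta^n\operatorname{vol}\mathcal Z.$$

Thus $1+2V\Xi\ge e^{5k}/(2\vartheta)\ge3V/\varepsilon$. Since $\varepsilon\le V$, we obtain $\Xi\ge1/\varepsilon$. By the first inequality in (A.1), the weights $\xi_t=\zeta_t/\Xi$ satisfy (4.4).

To compute the $\zeta_t$ in either case, start from the final identity and substitute backward through the epochs. After the rungs of each facet are merged, the formulas for the new coordinates, including (4.3), have $O(n)$ coefficients per epoch in total. Recording and applying them costs $O(n^2)$ operations per epoch. ∎

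## Appendix B. Proofs of the Consequences

### B.1 Proof of Theorem 9

Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Taking $u=f^*$ in (B2) shows that $\|f^*\|\le R$. We apply Theorem 8 in dimension $2n$ to

$$\mathcal Z=\{(f,u)\in\mathcal S\times\mathcal S:\ \|f\|\le R,\ \|u\|\le G\}.$$

After rescaling the two factors, $\mathcal Z$ lies between the cubes $n^{-1/2}[-1,1]^{2n}$ and $[-1,1]^{2n}$. So we may take $\vartheta=e\sqrt n$.

At a query $(f_t,u_t)\in\mathcal Z$, compute $v_t\in\partial\mathcal L[f_t]$ and call the weak learner on $u_t$ to obtain $h_t$. Answer with

$$\mathbf g_t=(-\Pi v_t-u_t,\ f_t-\Pi h_t).$$

Then $V=8GR$ is admissible. For $\mathbf z=(f,u)\in\mathcal Z$, expanding the inner product gives

$$\langle\mathbf g_t,\mathbf z-\mathbf z_t\rangle=\langle v_t,f_t-f\rangle+\langle u_t,h_t-f\rangle+\langle u,f_t-\Pi h_t\rangle.$$

Take $f=\Pi f^*$. By convexity, the first term is at least $\mathcal L[f_t]-\mathcal L[\Pi f^*]$. Since $u_t\in\mathcal S$, the second term equals $\langle u_t,h_t-f^*\rangle$, which is nonnegative by (B2).

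Let $\bar f=\sum_t\xi_tf_t$ and $\hat f=\sum_t\xi_th_t$. Average with the weights $\xi_t$, apply Jensen's inequality, and maximize over $u$. Then (4.4) gives

$$\mathcal L[\bar f]-\mathcal L[\Pi f^*]+G\|\bar f-\Pi\hat f\|\le\varepsilon.$$

By (B1), $\mathcal L$ is $G$-Lipschitz on the ball of radius $R$, so $\mathcal L[\Pi\hat f]\le\mathcal L[\Pi f^*]+\varepsilon$. By (B3), removing the two projections costs at most $2G\delta$.

Passing between $\mathcal F$ and coordinates in $\mathcal S$ costs $O(Nn)$ operations per round. This dominates the $O(n^2)$ cost of `VPCut`. An orthonormal basis of $\mathcal S$ is computed once, in $O(Nn^2)$ operations, which is within the budget of one epoch. ∎

### B.2 Proof of Theorem 10

**Upper bound.** Apply Theorem 8 with $\mathcal Z=\Delta_0$ equal to the probability simplex, viewed in its affine hull of dimension $N-1$. Then $\vartheta=1$. At a query $\mathbf p_t\in\mathcal Z$, let $\mathbf m_t=(y_ih_t(\mathbf x_i))_{i=1}^N$. Answer with the gradient, within the affine hull, of $\mathbf p\mapsto\langle\mathbf m_t,\mathbf p_t-\mathbf p\rangle$. Then $V=2$ is admissible. Evaluating (4.4) at the $i$th vertex gives

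$$y_i\sum_t\xi_th_t(\mathbf x_i)\ge\sum_t\xi_t\langle\mathbf m_t,\mathbf p_t\rangle-\varepsilon\ge\gamma-\varepsilon.$$

**Lower bound.** Take $N$ distinct inputs with all labels $+1$, and split them into $N/2$ pairs. Put $\rho=4N\varepsilon\le1/2$. The weak learner keeps an interval for each pair, initially $[0,1]$.

Given $\mathbf p$, it selects a pair of mass at least $2/N$. Let $\theta$ be the fraction of this mass on the second example of the pair. For a sign $\sigma$, define $\mathbf b\in\mathbb R^N$ to be zero outside the pair and to equal

$$\bigl(\rho-\sigma\theta,\ \ \rho+\sigma(1-\theta)\bigr)$$

on it. The learner returns $h(\mathbf x_i)=\frac12+\frac14b_i\in[0,1]$. For either sign, its edge is at least $\frac12+\frac14\cdot\frac2N\rho=\gamma$.

It then intersects the interval of the pair with $\{u:\sigma(u-\theta)+\rho\le0\}$. The two choices of $\sigma$ together omit a length of at most $2\rho$. The learner chooses $\sigma$ so that an interval of length $l$ keeps length at least $l/2-\rho$. After a pair has been selected $k$ times, its interval has length at least $(1+2\rho)2^{-k}-2\rho$. This is positive for $k\le\log_2(1/(2\rho))$.

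After at most $\frac N2\log_2\frac1{8N\varepsilon}$ rounds, some pair has been selected at most $\log_2(1/(2\rho))$ times. Choose $u$ in its interval, and let $\mathbf p^*$ place masses $(1-u,u)$ on that pair. Every returned learner has edge in $[0,\frac12]$ under $\mathbf p^*$. Hence every combination with $\sum_t|\xi_t|\le1$ has margin at most $\frac12<\gamma-\varepsilon$. ∎

### B.3 Proof of Corollary 11

For the first part, run the epochs of Appendix A.1. At a query outside the cube, cut with the inward normal of a violated facet. At a query $\mathbf z_t$ inside, let $\mathbf g_t$ be the negative of a subgradient. If $\mathbf g_t=\mathbf 0$, then $\mathbf z_t$ is optimal.

Otherwise, let $\mathbf z^*$ be a minimizer. The set $(1-\varepsilon)\mathbf z^*+\varepsilon[0,1]^n$ has volume $\varepsilon^n$. By Theorem 6, some point $\mathbf z$ of this set violates a cut. Since $\mathbf z$ lies in the cube, the violated cut came from a subgradient at some $\mathbf z_t$. By convexity,

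$$F(\mathbf z_t)<F(\mathbf z)\le\min F+\varepsilon(\max F-\min F).$$

It therefore suffices to return the best query inside the cube.

For the second part, we use the Lovász extension (Lovász, 1983). It is convex on $[0,1]^n$ and has the same minimum as the submodular function. Its value and a subgradient at $\mathbf z$ cost one sort and $O(n)$ evaluations. Its value is a convex combination of the values on the at most $n+1$ level sets of $\mathbf z$. Its range has length at most $2M$, so the first part with $\varepsilon=1/(4M)$ gives a point whose value is within $1/2$ of the minimum. By integrality, the best level set of that point is a minimizer. ∎
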